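# Universality and Acceleration Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that acceleration does not require smoothness when the objective is a sum of convex functions of linear forms, as in $\ell_1$ regression, support vector machines and total variation. Our method sees only subgradients of the whole sum, and the only problem parameter it needs is the diameter $D$. In every dimension it ensures: **(i)** error $O(GD/T)$ after $T$ iterations of $\tilde O(\sqrt T)$ parallel queries, where $G$ is the Lipschitz constant of the sum, so that $\tilde O((GD/\varepsilon)^{3/2})$ subgradients suffice in place of $(GD/\varepsilon)^2$; **(ii)** the minimax rate $GD/T+\sigma D/\sqrt{bT}$ with large batches of $b$ noisy subgradients; and **(iii)** the usual optimal rates on smooth and on general convex objectives. For sums of convex functions of $k$ linear forms each, a variant needs $O_k((GD/\varepsilon)^{2-1/(k+2)})$ subgradients.

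The method runs several copies of the gradient sequence of an accelerated scheme. The copies share one mirror sequence and take each step with different random lengths. They therefore spread out along the directions in which the method moves, and this spread provides all the smoothing that is needed.

## 1 Introduction

A universal method adapts to the regularity of its objective without being told what that regularity is (Nesterov, 2015). Levy, Yurtsever and Cevher (2018) showed that universality is compatible with noisy feedback. Their method, AcceleGrad, converges at rate $O(1/T^2)$ on smooth objectives and $\tilde O(1/\sqrt T)$ on non-smooth or stochastic ones.

The second rate is optimal for general Lipschitz convex functions (Nemirovski and Yudin, 1983). In high dimension it remains optimal with polynomially many parallel queries per round (Nemirovski, 1994; Woodworth et al., 2018; Bubeck et al., 2019). However, the hard functions are *maxima* of many linear forms, while many non-smooth objectives in practice are *sums*. Both non-smooth benchmarks of Levy et al., $\ell_1$ regression and the hinge loss, have the form
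$$f(x)=\sum_i\varphi_i(a_i\cdot x),\qquad \varphi_i \text{ convex}.$$
We call such a function a *ridge sum*. On the hinge loss, Levy et al. observed a benefit from large batches that their non-smooth guarantee does not predict.

Ridge sums can be minimized at rate $O(1/T)$ by the smoothing technique of Nesterov (2005). That technique leaves the black-box model: it needs access to the individual terms, and replaces each one by a smooth surrogate. We ask whether a universal method can obtain the same speed from subgradients of $f$ alone.

We show that it can when time is measured in rounds of parallel queries, and that it beats the classical bound even when every query is counted. Our method is ReplicaGrad (Alg. 1). Our contributions are as follows.

- On every $G$-Lipschitz ridge sum, ReplicaGrad reaches error $\varepsilon$ in $O(GD/\varepsilon)$ rounds with $\tilde O((GD/\varepsilon)^{3/2})$ subgradients in total. The same algorithm has rate $O(1/T^2)$ on smooth objectives and $O(1/\sqrt T)$ on general ones (Thm. 3.1, Cor. 3.1).
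- With large batches of $b$ noisy subgradients, its error on ridge sums is $O(GD/T+\sigma D/\sqrt{bT})$. We prove a matching lower bound (Thms. 4.1 and 4.2).
- For every fixed $k$, Lipschitz sums of convex functions of $k$ linear forms need only $O_k(GD/\varepsilon)$ rounds and $O_k((GD/\varepsilon)^{2-1/(k+2)})$ subgradients (Thm. 5.1). Thus the $\varepsilon^{-2}$ lower bound of non-smooth optimization requires terms of unbounded order.

Throughout, $G$ is the Lipschitz constant of the *whole sum*, the same quantity as in the classical bound. Nothing depends on the dimension, the number of terms or the norms of the data. The distinction matters: for $\frac1n\|Ax-y\|_1$ with a Gaussian $n\times d$ design and $n\ge d$, we have $G=O(1)$ while the rows have norm about $\sqrt d$.

Technically, a non-smooth function charges an accelerated method whenever a step crosses a kink. For steps $d_1,d_2,\dots$ the usual bound on the total charge is $G\sum_t\|d_t\|$. With $b$ randomly spreading copies we reduce it to about
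$$G\Big(\sum_t\|d_t\|^2\Big)^{1/2}+\frac{G\log b}{b}\sum_t\|d_t\|.$$

Section 2 gives the setup. Sections 3 and 4 treat exact and noisy subgradients. Section 5 treats terms of higher order, and Section 6 concludes.

**Related Work:** The guarantees of AcceleGrad were sharpened and extended by Cutkosky (2019), Kavis et al. (2019) and Rodomanov et al. (2024). On non-smooth objectives all of these give the rate $1/\sqrt T$. Our scheme couples two sequences as in Lan (2012) and Allen-Zhu and Orecchia (2017), and our learning rate is a variant of the balancing rule of Rodomanov et al. With one copy, our method is essentially theirs.

Randomized smoothing gives error $O(d^{1/4}GD/T)$ after $T$ rounds (Duchi et al., 2012), and Bubeck et al. (2019) improve on this at high accuracy. Even and Massoulié (2021) shape the smoothing distribution according to the data. Diakonikolas and Guzmán (2024) replace the dimension by the mean width of a local subdifferential, which is the closest earlier result on rounds. For the ridge sum $\|Ux\|_1/\sqrt d$ with $U$ orthogonal, that width is comparable to the width of the unit ball, so the dependence on $d$ remains. To our knowledge, no dimension-free black-box bound in terms of $G$ better than $(GD/\varepsilon)^2$ was known for ridge sums, for either rounds or queries.

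Takáč et al. (2013) show that minibatches speed up SVM training by a data-dependent factor, at rate $1/\sqrt T$. Ouyang and Gray (2012) combine Nesterov's smoothing with stochastic gradients, again with access to the terms. Our Lemma 3.3 is a form of the complex uniform convexity of $L_1$ (Globevnik, 1975; Davis et al., 1984). Our lower bound adapts the chain constructions of Woodworth and Srebro (2016) and Woodworth et al. (2018).

## 2 Setting and Preliminaries

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over a compact convex set $\mathcal K$ of diameter at most $D$. If $\mathcal K$ contains a global minimizer, this is the unconstrained problem of Levy et al. As in their work, we may query points outside $\mathcal K$. A *round* consists of $b$ simultaneous queries, each of which returns a subgradient.

**Definition 2.1 (ridge sum).** A function $h:\mathbb R^d\to\mathbb R$ is a ridge sum if, up to an affine function,
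$$h(x)=\int\big(|a\cdot x-s|-|s|\big)\,d\mu(a,s)$$
for a finite positive measure $\mu$ on $\mathbb R^d\times\mathbb R$ with $\int\|a\|\,d\mu<\infty$.

A Lipschitz convex function $\varphi$ on $\mathbb R$ equals $\frac12\int(|\cdot-s|-|s|)\,\varphi''(ds)$ up to an affine function. So the definition covers all sums $\sum_i\varphi_i(a_i\cdot x)$ of such functions, and the corresponding population risks. It also covers sums of Euclidean norms, as in the group lasso and isotropic total variation, because $\|v\|=\sqrt{\pi/2}\;\mathbf E|\gamma\cdot v|$ for a standard Gaussian vector $\gamma$.

Write $\Delta_vf(x)=f(x+v)+f(x-v)-2f(x)$. For a ridge sum,
$$\Delta_vh(x)=2\int\big(|a\cdot v|-|a\cdot x-s|\big)_+\,d\mu .\tag{1}$$
If $h$ is $G$-Lipschitz, then $\Delta_{\rho v}h(0)/(2\rho)\le G\|v\|$. Letting $\rho\to\infty$ gives
$$\int|a\cdot v|\,d\mu\le G\|v\|\qquad\text{for all }v.\tag{2}$$

The next definition treats the three kinds of objective together.

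**Definition 2.2 (regularity).** A convex $f$ is $(\beta,G,M)$-regular if there is a $G$-Lipschitz ridge sum $h$ such that
$$\Delta_vf(x)\le\beta\|v\|^2+\Delta_vh(x)+2M\|v\|\qquad\text{for all }x,v.$$

In particular, the sum of a $\beta$-smooth convex function, a $G$-Lipschitz ridge sum and an arbitrary $M$-Lipschitz convex function is $(\beta,G,M)$-regular. The algorithm is given neither the decomposition nor the constants.

**AcceleGrad on ridge sums:** AcceleGrad does not accelerate on this class, even in the plane. Take $f(x)=|x_1|+\gamma|x_2-1|$ and $\mathcal K=[-1,1]\times[0,1]$. Start at the origin, and let the first coordinate of every subgradient be $\pm1$. All subgradients then have norm at least $1$, so AcceleGrad's weights $\alpha_t\ge1$ and learning rates $\eta_t$ satisfy $\alpha_t\eta_t=O(1/\sqrt{t+1})$. The second coordinate of every iterate is at most $\gamma\sum_t\alpha_t\eta_t=O(\gamma\sqrt T)$. If $\gamma$ is a small multiple of $1/\sqrt T$, the error is $\Omega(1/\sqrt T)$. Minibatches do not help, since the subgradients are exact.

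**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $e_i$ for the standard basis vectors. We set $A_t=t(t+1)/2$ and $\lambda_b=\log(2b)/b$. When $s=0$, the expression $\min\{|q|,q^2/s\}$ means $|q|$.

## 3 Offline Setting

In this section subgradients are exact. Each copy, or *replica*, is labelled by a point in the plane. The labels are fixed in advance, and no thin strip may contain many of them.

**Lemma 3.1.** For every $b\ge1$ there are points $\omega_1,\dots,\omega_b$ in the unit disc of $\mathbb R^2$ with $\sum_j\omega_j=0$ such that, for every unit vector $\theta$, every $s\in\mathbb R$ and every $\delta\ge0$,
$$\frac1b\,\#\{j:|\theta\cdot\omega_j-s|\le\delta\}\le20(\delta+\lambda_b).$$

Centered random points work with probability at least $4/5$; see Appendix A.

---

**Algorithm 1: ReplicaGrad**

**Input:** number of iterations $T$, $z_0\in\mathcal K$, diameter $D$, labels $\omega_1,\dots,\omega_b$ from Lemma 3.1.

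**Set:** $H_1=0$, and $y_0^j=z_0$ for all $j$.

**For** $t=1,\dots,T$, with $\tau_t=2/(t+1)$:

1. For all $j$, set $x_t^j=\tau_tz_{t-1}+(1-\tau_t)y_{t-1}^j$ and query a subgradient $g_t^j$ there. Let $g_t=\frac1b\sum_jg_t^j$.
2. Choose $z_t\in\arg\min_{z\in\mathcal K}\big\{t\,g_t\cdot z+\frac{H_t}2\|z-z_{t-1}\|^2\big\}$.
3. Draw $\zeta_t$ uniformly from $\{\pm e_1,\pm e_2\}$. For all $j$, set
$$y_t^j=x_t^j+\tau_t(1+\omega_j\cdot\zeta_t)(z_t-z_{t-1})$$
and query a subgradient $\hat g_t^j$ there.
4. Set
$$B_t=\frac{A_t}b\sum_j(\hat g_t^j-g_t^j)\cdot(y_t^j-x_t^j),\qquad H_{t+1}=H_t+\frac1{D^2}\Big(B_t-\frac{H_t}4\|z_t-z_{t-1}\|^2\Big)_+ .$$

**Output:** $\bar y_T=\frac1b\sum_jy_T^j$.

---

Each iteration takes two rounds, and $1/H_t$ is the learning rate. The new ingredient is the multiplier $1+\omega_j\cdot\zeta_t\in[0,2]$. To see its effect, put
$$r_t=\|z_t-z_{t-1}\|,\qquad d_t=t(z_t-z_{t-1}),\qquad W_t=\sum_{i\le t}d_i\zeta_i^\top\in\mathbb R^{d\times2}.$$
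Since $\tau_t=t/A_t$, induction gives
$$A_ty_t^j=\sum_{i\le t}iz_i+W_t\omega_j,\qquad A_tx_t^j=\sum_{i<t}iz_i+tz_{t-1}+W_{t-1}\omega_j.\tag{3}$$
So the replicas form an affine image of the labels, and four vectors describe all of them. Moreover $\bar y_T\in\mathcal K$, and every query lies within distance $D$ of $\mathcal K$.

**Theorem 3.1.** Let $f$ be $(\beta,G,M)$-regular. For all $b,T\ge1$, Algorithm 1 ensures
$$\mathbf Ef(\bar y_T)-\min_{\mathcal K}f\le O\left(\frac{\beta D^2}{T^2}+\frac{GD}T+\frac{(M+\lambda_bG)D}{\sqrt T}\right),$$
where the implied constant is absolute.

Taking $b=\lceil\sqrt T\log(2T)\rceil$ makes $\lambda_b=O(1/\sqrt T)$, which gives the following.

**Corollary 3.1.** Let $f$ be a $G$-Lipschitz ridge sum and let $\varepsilon\le GD$. Algorithm 1 reaches expected error $\varepsilon$ in $O(GD/\varepsilon)$ rounds, using $O\big((GD/\varepsilon)^{3/2}\log(2GD/\varepsilon)\big)$ subgradients in total.

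**Remark ($\ell_p$ regression):** Let $f(x)=\frac1n\|Ax-y\|_p^p$ with $1\le p\le2$, and let $\Lambda=\|A\|_{\rm op}/\sqrt n$. Splitting the second derivative of $|s|^p$ at $|s|=\rho$ shows that $f$ is $(2\rho^{p-2}\Lambda^2,\,2\rho^{p-1}\Lambda,\,0)$-regular for every $\rho>0$. With $b$ as above and $\rho=\Lambda D/T$, the error is $O((\Lambda D/T)^p)$. Universal methods based on Hölder smoothness guarantee $O(T^{-(3p-2)/2})$, which is slower per round for every $p<2$.

### 3.1 Analysis of the Offline Case

Let $\ell_t(u)=\frac1b\sum_j\big[f(x_t^j)+g_t^j\cdot(u-x_t^j)\big]$, an affine minorant of $f$. The first lemma reduces the theorem to a bound on
$$\Gamma=\frac32D^2H_{T+1}-\frac14\sum_{t=1}^TH_tr_t^2 .$$

**Lemma 3.2.** There are random variables $m_t$ of mean zero such that, for all $u\in\mathcal K$,
$$A_Tf(\bar y_T)-\sum_{t=1}^Tt\,\ell_t(u)\le\Gamma+\sum_{t=1}^Tm_t .$$

*Proof.* Let $F_t=\frac{A_t}b\sum_jf(y_t^j)$ and $v_t^j=y_t^j-x_t^j=(1+\omega_j\cdot\zeta_t)d_t/A_t$. Since $A_tx_t^j=A_{t-1}y_{t-1}^j+tz_{t-1}$, the subgradient inequality at $x_t^j$ gives
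$$A_tf(x_t^j)\le A_{t-1}f(y_{t-1}^j)+t\big[f(x_t^j)+g_t^j\cdot(z_{t-1}-x_t^j)\big].\tag{4}$$
Also $f(y_t^j)\le f(x_t^j)+\hat g_t^j\cdot v_t^j$. Averaging over $j$,
$$F_t-F_{t-1}-t\,\ell_t(u)\le t\,g_t\cdot(z_{t-1}-u)+\frac{A_t}b\sum_j\hat g_t^j\cdot v_t^j.\tag{5}$$
The right side equals $t\,g_t\cdot(z_t-u)+B_t+m_t$, where $m_t=\frac1b\sum_j(\omega_j\cdot\zeta_t)(g_t^j\cdot d_t)$. The variable $m_t$ has mean zero because $\zeta_t$ is drawn after $g_t^j$ and $d_t$.

The optimality of $z_t$ and the rule for $H_{t+1}$ give
$$t\,g_t\cdot(z_t-u)\le\frac{H_t}2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-r_t^2\big),\qquad B_t\le D^2(H_{t+1}-H_t)+\frac{H_t}4r_t^2.$$
Sum over $t$. As $H_t$ is nondecreasing, the differences of squared distances contribute at most $H_TD^2/2$. Finally, $F_0=0$ and $A_Tf(\bar y_T)\le F_T$. ∎

The main task is to bound $B_t$. We use the fact that a planar random walk drifts away from the origin at every step, even when it is far from the origin. A walk on the line lacks this property, which is why the labels are two-dimensional.

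**Lemma 3.3.** For $Z\in\mathbb R^2$, $q\in\mathbb R$ and $\zeta$ uniform on $\{\pm e_1,\pm e_2\}$,
$$\min\{|q|,\,q^2/\|Z\|\}\le6\big(\mathbf E\|Z+q\zeta\|-\|Z\|\big).$$

The proof is in Appendix A. Let $\mu$ represent the ridge sum $h$ of Definition 2.2. We measure the spread of the replicas by the seminorm
$$\Phi(W)=\int\|W^\top a\|\,d\mu .$$
Applying (2) to both columns of $W$ gives $\Phi(W)\le\sqrt2\,G\|W\|_F$. Define
$$I_t=\mathbf E_{\zeta_t}\Phi(W_t)-\Phi(W_{t-1}),$$
where the expectation is over $\zeta_t$ alone. By Jensen's inequality, the triangle inequality and (2),
$$0\le I_t\le G\|d_t\|.\tag{6}$$
The next lemma charges the cost of crossing kinks to the growth of the spread.

**Lemma 3.4.** With $\kappa=1920$ and $E_t=8M+80\lambda_bG$,
$$B_t\le16\beta r_t^2+\kappa I_t+E_t\|d_t\| .\tag{7}$$

*Proof.* Let $g$ and $\hat g$ be subgradients at $x$ and $x+v$. Then $\hat g\cdot v\le f(x+2v)-f(x+v)$ and $-g\cdot v\le f(x-v)-f(x)$. Adding these,
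$$(\hat g-g)\cdot v\le\Delta_vf(x)+\Delta_vf(x+v)\le2\beta\|v\|^2+4M\|v\|+\Delta_vh(x)+\Delta_vh(x+v).$$
Apply this with $x=x_t^j$ and $v=v_t^j$. Since $\|v_t^j\|\le2\|d_t\|/A_t$ and $t^2\le2A_t$, the first two terms contribute at most $16\beta r_t^2+8M\|d_t\|$ to $B_t$.

For real $\xi$ and $\eta$, the sum $(|\eta|-|\xi|)_++(|\eta|-|\xi+\eta|)_+$ is at most $|\eta|$, and it vanishes if $|\xi|>2|\eta|$. By (1), the two terms involving $h$ therefore contribute at most
$$4\int|q|\cdot\frac1b\#\big\{j:A_t|a\cdot x_t^j-s|\le4|q|\big\}\,d\mu,\qquad q=a\cdot d_t.\tag{8}$$
Put $Z=W_{t-1}^\top a$. By (3), $A_t(a\cdot x_t^j-s)$ equals $Z\cdot\omega_j$ plus a number that does not depend on $j$. If $Z\neq0$, the labels counted in (8) lie in a strip of half-width $4|q|/\|Z\|$. By Lemma 3.1, and since a fraction is at most $1$, the integrand is at most
$$80\min\{|q|,\,q^2/\|Z\|\}+20\lambda_b|q|.$$
This bound also holds if $Z=0$. Since $W_t^\top a=Z+q\zeta_t$, Lemma 3.3 and (2) bound (8) by $1920\,I_t+80\lambda_bG\|d_t\|$. ∎

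*Proof of Theorem 3.1.* For later use, we assume only that (7) holds with nonnegative random variables $E_t$ satisfying $\mathbf E[E_t^2]\le\nu^2$. Fix any positive number
$$\bar H\ge128\beta+(\kappa GT+\nu T^{3/2})/D .$$
Let $t_\star$ be the first $t\le T$ with $H_{t+1}>\bar H$, and let $t_\star=T$ if there is none. Put $V=\mathbf E\sum_{t>t_\star}r_t^2$.

**(a) Iterations up to $t_\star$:** We have $H_{t_\star}\le\bar H$, so $D^2H_{t_\star+1}\le D^2\bar H+(B_{t_\star})_+$. Now use (6), (7), $\|d_t\|\le TD$ and $E_{t_\star}\le(\sum_tE_t^2)^{1/2}$. This gives
$$D^2\,\mathbf EH_{t_\star+1}\le D^2\bar H+16\beta D^2+\kappa GTD+\nu T^{3/2}D\le2D^2\bar H .$$

**(b) Iterations after $t_\star$:** Here $H_t>\bar H\ge128\beta$. By (7) and $I_t\ge0$,
$$D^2(H_{t+1}-H_t)\le\kappa I_t+\big(TE_tr_t-\bar Hr_t^2/8\big)_+\le\kappa I_t+2T^2E_t^2/\bar H .$$
The last terms sum in expectation to at most $2T^3\nu^2/\bar H\le2D^2\bar H$.

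**(c) Growth of the spread:** The event $\{t>t_\star\}$ is determined before iteration $t$. Hence
$$\mathbf E\sum_{t>t_\star}I_t=\mathbf E\big[\Phi(W_T)-\Phi(W_{t_\star})\big]\le\sqrt2\,G\;\mathbf E\Big\|\sum_{t>t_\star}d_t\zeta_t^\top\Big\|_F\le\sqrt2\,GT\sqrt V .$$
The first inequality is the triangle inequality for $\Phi$. The second uses the orthogonality of martingale differences.

**Final Bound:** Combining (a)–(c) and maximizing over $V$,
$$\mathbf E\Gamma\le\frac32\Big(4D^2\bar H+\sqrt2\,\kappa GT\sqrt V\Big)-\frac{\bar HV}4\le6D^2\bar H+\frac{9\kappa^2G^2T^2}{2\bar H}\le11D^2\bar H .$$
Apply Lemma 3.2 with $u$ a minimizer of $f$ on $\mathcal K$. Since $\ell_t\le f$ and $A_T\ge T^2/2$,
$$\mathbf Ef(\bar y_T)-\min_{\mathcal K}f\le22\left(\frac{128\beta D^2}{T^2}+\frac{\kappa GD}T+\frac{\nu D}{\sqrt T}\right).\tag{9}$$
Taking $\nu=8M+80\lambda_bG$ proves the theorem. ∎

**Remark (linear optimization oracles):** Let $\mathcal Z$ be a zonotope, that is, an affine image of a cube. Its support function $f$ is $(0,\frac12\operatorname{diam}\mathcal Z,0)$-regular, and a subgradient of $f$ is the output of a linear optimization over $\mathcal Z$. Run Algorithm 1 on the unit ball with $b=\lceil\sqrt T\log(2T)\rceil$, and put $\bar g=\sum_tt\,g_t/A_T\in\mathcal Z$. Here $\ell_t(u)=g_t\cdot u$ and $f(\bar y_T)\ge-\operatorname{dist}(0,\mathcal Z)$. Applying Lemma 3.2 with the $u$ that minimizes $\bar g\cdot u$ gives
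$$\mathbf E\|\bar g\|\le\operatorname{dist}(0,\mathcal Z)+O(\operatorname{diam}\mathcal Z/T).$$
Thus $S$ linear optimizations solve the nearest-point problem with error $\tilde O(S^{-2/3})$ times the diameter, in every dimension. On general polytopes, convex combinations of $S$ vertices cannot beat $S^{-1/2}$ (Jaggi, 2013).

## 4 Stochastic Setting

We now show that the same algorithm handles noise, and that it is optimal for large batches.

**Setup:** A query at $x$ returns $g(x)+\xi$, where $g(x)\in\partial f(x)$. Given the past, the errors $\xi$ within a round are independent, have mean zero and satisfy $\mathbf E\|\xi\|^2\le\sigma^2$. Each replica uses one sample per round, so a round uses as many samples as an ordinary minibatch of size $b$. The algorithm does not know $\sigma$.

**Theorem 4.1.** Let $f$ be $(\beta,G,M)$-regular. With noisy subgradients, Algorithm 1 ensures, for all $b,T\ge1$,
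$$\mathbf Ef(\bar y_T)-\min_{\mathcal K}f\le O\left(\frac{\beta D^2}{T^2}+\frac{GD}T+\frac{(M+\lambda_bG)D}{\sqrt T}+\frac{\sigma D}{\sqrt{bT}}\right).$$

*Proof.* Fix a minimizer $u$ of $f$ on $\mathcal K$. Inequality (5) holds for the true subgradients, and remains true with $f(u)$ in place of $\ell_t(u)$. Its right side keeps the same expectation when the true subgradients are replaced by the noisy answers, because $z_{t-1}-u$ and $v_t^j$ are fixed before the corresponding queries. The rest of the proof of Lemma 3.2 is valid for arbitrary vectors $g_t^j$ and $\hat g_t^j$. Hence
$$A_T\big(\mathbf Ef(\bar y_T)-f(u)\big)\le\mathbf E\Gamma .$$

Let $\xi_t^j$ and $\hat\xi_t^j$ be the errors in the two rounds of iteration $t$. The computed $B_t$ equals the same expression formed with true subgradients, plus $n_t\cdot d_t$, where
$$n_t=\frac1b\sum_j(1+\omega_j\cdot\zeta_t)(\hat\xi_t^j-\xi_t^j).$$
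The proof of Lemma 3.4 does not use how $z_t$ was chosen. So (7) holds with $E_t=8M+80\lambda_bG+\|n_t\|$.

The $2b$ terms of $n_t$ are orthogonal in $L_2$. Indeed, $\zeta_t$ is independent of the first-round errors, and it is fixed before the second round. Thus $\mathbf E\|n_t\|^2\le8\sigma^2/b$, and (9) holds with $\nu=8M+80\lambda_bG+3\sigma/\sqrt b$. ∎

The next theorem is proved in Appendix B.

**Theorem 4.2.** Fix $T,b,G,D,\sigma$ and any radius $R$, and let $\mathcal K$ be the ball of diameter $D$ about the origin. The following holds in all sufficiently large dimensions. Consider any randomized algorithm that makes $T$ rounds of $b$ queries, with queries and output of norm at most $R$. There is a $G$-Lipschitz ridge sum with a global minimizer in $\mathcal K$, and an oracle of variance at most $\sigma^2$, on which its expected error is at least
$$\frac1{16}\left(\frac{GD}{T+1}+D\min\Big\{G,\frac\sigma{\sqrt{bT}}\Big\}\right).$$

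Suppose that $\sigma\le G\sqrt{bT}$, since otherwise no method beats the trivial error $O(GD)$. The two theorems show that the minimax error on ridge sums is
$$\Theta\left(\frac{GD}T+\frac{\sigma D}{\sqrt{bT}}\right)\qquad\text{whenever}\quad b\ge\sqrt T\log(2T)\quad\text{or}\quad\sigma\ge\frac{G\log(2b)}{\sqrt b}.$$
If $\sigma$ is of order $G$, the bounds match for every $b$. A budget of $S$ samples can then be spent in batches as large as $\sqrt S$ while keeping the error $O(GD/\sqrt S)$.

## 5 Terms of Higher Order

We now allow each term to depend on several linear forms. Examples are multiclass linear prediction with any Lipschitz convex loss, and sums of local interactions in an unknown basis.

**Theorem 5.1.** Let $f(x)=\sum_i\varphi_i(P_ix)$ be a finite sum, where each $P_i$ is a $k\times d$ matrix and each $\varphi_i:\mathbb R^k\to\mathbb R$ is convex. Suppose that $f$ is $G$-Lipschitz. Given $k$, $G$, $D$, $\varepsilon\le GD$ and exact subgradients of $f$, the method below reaches expected error $\varepsilon$ in $O_k(GD/\varepsilon)$ rounds, using
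$$O_k\big((GD/\varepsilon)^{2-1/(k+2)}\big)$$
subgradients in total.

The kinks may now be curved, so the strip property of Lemma 3.1 no longer suffices. We use instead a continuum of replicas, labelled by the cube $Q=[-\frac12,\frac12]^{k+1}$. Define $x_t(\omega)$ and $y_t(\omega)$ by (3), with $\zeta_t$ uniform on $\{\pm e_1,\dots,\pm e_{k+1}\}$.

Divide $Q$ into $b=n^{k+1}$ equal subcubes, where $n=\lceil T^{1/(k+2)}\rceil$. In iteration $t$, draw one fresh uniform label from each subcube. Let $g_t$ be the average of the subgradients at the corresponding points $x_t(\omega)$. Update $z_t$ as in step 2 of Algorithm 1, with the constant $H_t=H=GT/D$. The output is $\bar y_T=\sum_tt\,z_t/A_T$.

Appendix C shows that the expected error is $O_k(GD/T)$. The method makes $bT=O_k(T^{2-1/(k+2)})$ queries, which gives the theorem. Unlike Algorithm 1, this variant needs to know $G$ and $k$.

## 6 Conclusion and Future Work

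On non-smooth ridge sums, a universal black-box method attains the $1/T$ rate of Nesterov's smoothing, and this is optimal in the number of rounds. It also improves the classical query bound by a polynomial factor, and a variant does so for sums of every fixed order.

We have not determined the total query complexity with exact subgradients. For ridge sums it lies between $\Omega(GD/\varepsilon)$ and $\tilde O((GD/\varepsilon)^{3/2})$. Our constants are not optimized, and we have not tested the method numerically. It would also be useful to remove the need to know $D$, and to make the method of Section 5 universal.

## A Proofs for the Offline Case

### A.1 Proof of Lemma 3.1

Write $\lambda=\lambda_b$, so that $1/\lambda\le1.45\,b$. Draw $p_1,\dots,p_b$ independently and uniformly from the disc of radius $1/2$.

Consider the test strips $\{p:|\theta\cdot p-s|\le2\lambda\}$, where $\theta$ is one of $\lceil2\pi/\lambda\rceil$ equally spaced unit vectors, and $s\in\lambda\mathbb Z$ satisfies $|s|\le\frac12+\frac32\lambda$. There are at most $11b\cdot6b$ of them. The intersection of the disc with any strip of half-width $\lambda$ lies in a test strip, because rounding the direction and rounding the offset each cost at most $\lambda/2$.

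A test strip contains $p_j$ with probability at most $16\lambda/\pi\le6\lambda$. The number $N$ of points in it therefore satisfies
$$\mathbf Ee^N\le e^{6(e-1)\lambda b}\le(2b)^{11},\qquad\text{so}\qquad\Pr(N\ge20\lambda b)\le(2b)^{-9}.$$
By a union bound, with probability at least $1-66/512>4/5$ every strip of half-width $\lambda$ contains at most $20\lambda b$ points. A strip of half-width $\delta$ is covered by at most $\delta/\lambda+1$ such strips.

Finally, set $\omega_j=p_j-\frac1b\sum_ip_i$. These points lie in the unit disc, and translation preserves the bound on strips. ∎

### A.2 Proof of Lemma 3.3

The claim is clear if $Z=0$. Otherwise, let $q_i$ be the length of the component of $qe_i$ orthogonal to $Z$, so that $q_1^2+q_2^2=q^2$. Reflect $Z-qe_i$ in the line spanned by $Z$, and add the result to $Z+qe_i$. The triangle inequality gives
$$\|Z+qe_i\|+\|Z-qe_i\|\ge2\sqrt{\|Z\|^2+q_i^2}.$$
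Hence
$$\mathbf E\|Z+q\zeta\|-\|Z\|\ge\frac12\sum_{i=1}^2\frac{q_i^2}{\sqrt{\|Z\|^2+q_i^2}+\|Z\|}\ge\frac{q^2}{2(2\|Z\|+|q|)}\ge\frac16\min\Big\{|q|,\frac{q^2}{\|Z\|}\Big\}.\qquad∎$$

## B Proof of Theorem 4.2

We prove each of the two terms separately, with constant $1/8$.

**(a) Rounds.** Let $n=T+1$, $\gamma=D/(2\sqrt n)$ and $\delta=\gamma/(4n)$. Draw a uniformly random orthonormal system $v_1,\dots,v_n$. Put $u_0(x)=\gamma$, $u_i(x)=v_i\cdot x$, and
$$f(x)=\frac G{\sqrt n}\sum_{i=1}^n\big(u_{i-1}(x)-u_i(x)-\delta\big)_+ .$$
This is a ridge sum. Its subgradients lie in the span of the $v_i$ and have coordinates of size at most $G/\sqrt n$, so it is $G$-Lipschitz. It attains its minimum value $0$ at $\gamma\sum_iv_i\in\mathcal K$. If $|v_n\cdot x|<\delta/2$, telescoping gives
$$f(x)\ge\frac G{\sqrt n}\Big(\gamma-\frac\delta2-n\delta\Big)\ge\frac{GD}{4n}.$$
The oracle is exact, and returns the sum of the gradients of the strictly positive terms.

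Regard the output as a query in round $n$. Consider a modified run in which round $t$ is answered using only the first $t$ terms of $f$. In that run, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$ and the algorithm's randomness. For such a query $x$ and any $i\ge t$, we have $\mathbf E(v_i\cdot x)^2\le R^2/(d-n)$.

By Chebyshev's inequality and a union bound, all these inner products are smaller than $\delta/2$ in absolute value, except with probability $4bn^2R^2/(\delta^2(d-n))$. This is at most $1/2$ for large $d$. When they are all that small, the omitted terms vanish near every query, so the modified run coincides with the true one.

The expected error is thus at least $GD/(8n)$ on average over the $v_i$, and hence for some fixed choice of them.

**(b) Noise.** Assume $\sigma>0$. Let $\eta=\frac12\min\{G,\sigma/\sqrt{bT}\}$ and $f_\pm(x)=\eta|x_1\mp D/2|$. The oracle adds $N(0,\sigma^2)$ noise to the first coordinate.

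The subgradients of $f_+$ and $f_-$ differ by at most $2\eta$. So the Kullback–Leibler divergence between the two transcripts is at most $2bT\eta^2/\sigma^2\le1/2$, and their total variation distance is at most $1/2$ by Pinsker's inequality.

Both functions have minimum $0$, and $f_++f_-\ge\eta D$ everywhere. The two expected errors therefore sum to at least $\eta D/2$, and one of them is at least $\eta D/4$. ∎

## C Proof of Theorem 5.1

Throughout this appendix, $C$ denotes constants that depend only on $k$.

**Normalization.** Let $f_i=\varphi_i\circ P_i$, and let $f_i^\infty(v)=\lim_{\rho\to\infty}f_i(\rho v)/\rho$. Put $N_i(v)=f_i^\infty(v)+f_i^\infty(-v)\ge0$. Since $f$ is $G$-Lipschitz, $\sum_iN_i(v)\le2G\|v\|$. So each $N_i$ is a finite seminorm, and it vanishes on $\ker P_i$.

By John's theorem there is a $k\times d$ matrix $L_i$ with $N_i(v)\le\|L_iv\|\le\sqrt k\,N_i(v)$. For any fixed subgradient $c_i$ of $f_i$, we have $f_i(x+v)-f_i(x)-c_i\cdot v\le N_i(v)$ for all $x$ and $v$. After redefining the $\varphi_i$, we may therefore assume that
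$$f(x)=c\cdot x+\sum_i\varphi_i(L_ix),\qquad\sum_i\|L_iv\|\le2\sqrt k\,G\|v\|,$$
with each $\varphi_i$ convex and $1$-Lipschitz. The oracle returns $g(x)=c+\sum_iL_i^\top\theta_i(x)$, where $\theta_i(x)\in\partial\varphi_i(L_ix)$.

Define $\Phi(W)=\sum_i\|L_iW\|_*$, and put $V=\mathbf E\sum_{t\le T}r_t^2$. Bounding a nuclear norm by the sum of the column norms gives $\Phi(W)\le CG\|W\|_F$. By orthogonality of martingale differences,
$$\mathbf E\Phi(W_t)\le CGT\sqrt V\qquad\text{for all }t\le T.\tag{10}$$

**Basic inequality.** Let $u$ minimize $f$ on $\mathcal K$, and let $\bar g_t=\int_Qg(x_t(\omega))\,d\omega$. This is the conditional mean of $g_t$ given the past.

We have $f(x+v)\le f(x)+g(x)\cdot v+\Delta_vf(x)$, and $\Delta_{\rho v}f(x)$ is nondecreasing in $\rho\ge0$. Apply these facts with $x=x_t(\omega)$ and $v=(1+\omega\cdot\zeta_t)d_t/A_t$. Combine them with (4), integrate over $Q$, sum over $t$, and take expectations. The terms linear in $\zeta_t$ vanish, leaving
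$$A_T\big(\mathbf Ef(\bar y_T)-f(u)\big)\le\mathbf E\sum_t\big[t\,\bar g_t\cdot(z_t-u)+S_t\big],\qquad S_t=A_t\int_Q\Delta_{2d_t/A_t}f(x_t(\omega))\,d\omega .$$
The variable $(\bar g_t-g_t)\cdot(z_{t-1}-u)$ has mean zero. The optimality of $z_t$ therefore gives
$$A_T\big(\mathbf Ef(\bar y_T)-f(u)\big)\le\frac H2(D^2-V)+\mathbf E\sum_t\big[S_t+(\bar g_t-g_t)\cdot d_t\big].\tag{11}$$

The bracket in (11) is a sum of contributions from the terms of $f$. Fix $t$ and $i$. Put $Z=L_iW_{t-1}$, $q=L_id_t$ and $\varphi=A_t\varphi_i(\cdot/A_t)$. Write $A_tL_ix_t(\omega)=p+Z\omega$, and let $\psi(\omega)=\varphi(p+Z\omega)$.

Take a singular value decomposition $Z=\sum_{l=1}^ks_lw_lv_l^\top$ with $s_1\ge\dots\ge s_k\ge0$. Let $v_0$ complete $v_1,\dots,v_k$ to an orthonormal basis of $\mathbb R^{k+1}$. Put $q_l=q\cdot w_l$ and $m_l=\min\{|q_l|,q_l^2/s_l\}$.

**(a) The contribution to $S_t$.** By convexity, $\Delta_{2q}\varphi\le\frac1k\sum_l\Delta_{2kq_lw_l}\varphi$. The $l$-th second difference is at most $4k|q_l|$.

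If $s_l>0$, its value at $p+Z\omega$ also equals $\Delta_{\eta v_l}\psi(\omega)$, where $\eta=2k|q_l|/s_l$. On any line parallel to $v_l$, the function $\psi$ is convex and $s_l$-Lipschitz, so this second difference integrates along the line to at most $2s_l\eta^2$. By Fubini's theorem its integral over $Q$ is at most $Cq_l^2/s_l$.

Hence the contribution of term $i$ to $S_t$ is at most $C\sum_lm_l$.

**(b) The sampling error.** The contribution to $(\bar g_t-g_t)\cdot d_t$ is $\sum_l\xi_lq_l$. Here $\xi_l$ is the integral over $Q$, minus the sample average, of the function $\vartheta_l(\omega)=\theta_i(x_t(\omega))\cdot w_l\in[-1,1]$. Considering separately the cases $|q_l|\ge s_l$ and $|q_l|<s_l$ shows that
$$|\xi_lq_l|\le2m_l+s_l\xi_l^2 .$$
Suppose $s_l>0$. Then $\vartheta_l=\nabla\psi\cdot v_l/s_l$ almost everywhere. Write $\mathbf E_J$ for the average over a subcube $J$. Given the past, the samples are independent, so
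$$s_l\,\mathbf E\xi_l^2\le\frac{2s_l}{b^2}\sum_J\mathbf E_J|\vartheta_l-\mathbf E_J\vartheta_l|\le\frac2b\sum_J\int_J\|\nabla\psi-\mathbf E_J\nabla\psi\| .$$
If $\psi$ is smooth, the $L_1$ Poincaré inequality on cubes of side $1/n$, together with $\nabla^2\psi\succeq0$, bounds the last sum by $\frac Cn\int_Q\operatorname{tr}\nabla^2\psi$. Since $\psi$ is $s_1$-Lipschitz, the divergence theorem bounds this by $Cs_1/n$. The same bound on the sum holds for non-smooth $\psi$ by mollification and dominated convergence.

As $bn\ge T$, we obtain $s_l\,\mathbf E\xi_l^2\le C\|Z\|_*/T$, conditionally on the past.

**(c) Growth of the spread.** Let $\gamma_j=e_j\cdot v_0$. Multiply $Z-qe_j^\top$ on the right by the reflection $I-2v_0v_0^\top$, and add the result to $Z+qe_j^\top$. This gives
$$\|Z+qe_j^\top\|_*+\|Z-qe_j^\top\|_*\ge2\|Z+\gamma_jqv_0^\top\|_* .$$
For every angle $\alpha$, the matrix $\sum_{l'\ne l}w_{l'}v_{l'}^\top+w_l(v_l\cos\alpha+v_0\sin\alpha)^\top$ has operator norm $1$. Taking its inner product with $Z+\gamma_jqv_0^\top$ and optimizing over $\alpha$,
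$$\|Z+\gamma_jqv_0^\top\|_*-\|Z\|_*\ge\sqrt{s_l^2+\gamma_j^2q_l^2}-s_l\ge\gamma_j^2m_l/3 .$$
Since $\sum_j\gamma_j^2=1$, averaging over $j$ yields
$$m_l\le3(k+1)\big(\mathbf E_{\zeta_t}\|L_iW_t\|_*-\|L_iW_{t-1}\|_*\big).$$

**Final Bound:** Sum (a)–(c) over $i$ and $t$, and use (10). The expectation on the right of (11) is at most
$$C\,\mathbf E\Phi(W_T)+\frac CT\sum_{t=1}^T\mathbf E\Phi(W_{t-1})\le CGT\sqrt V .$$
With $H=GT/D$, maximizing over $V$ bounds the right side of (11) by $CGTD$. Dividing by $A_T$ gives an expected error of at most $CGD/T$. ∎
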